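\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\hS}{\widehat\Sigma}

\title{Continuation Beyond Two Nodes: Proxy Barriers,\\
Reversed Edges, and a Globally Optimal Exact Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous DAG learners minimize a least-squares score while strengthening a
smooth acyclicity penalty. For linear models with equal noise variances, this
continuation is known to reach the global optimum on two variables. We study
every larger dimension and find that the outcome depends on the constraint.
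For NOTEARS, DAGMA, and every other positive walk constraint, continuation
fails on three nodes with infinite data. The stationary points near the true
DAG are disconnected from those at small penalty. Every DAG in which some node
has two children has an open set of such weights. Gradient flow also reverses
an edge, uniformly over all schedules of bounded growth, and it reverses a
positive fraction of the edges of a sparse random DAG. We then give an explicit
$C^\infty$ exact constraint for which continuation succeeds in every dimension,
for every DAG and all signed weights. At each penalty level the objective has a
unique global minimizer, with positive definite Hessian. These minimizers form
one analytic curve from ordinary least squares to the true DAG. The guarantee
extends to estimated covariances and gives exact support recovery from
polynomially many samples. Constraints with the same zero set can thus select
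different graphs under the same score.
\end{abstract}

\section{Introduction}

A continuous DAG learner replaces a search over graphs by a family of problems
\begin{equation}
\min_W\; L(W)+\lambda h(W),
\label{eq:objective}
\end{equation}
where $L$ is a least-squares score and $h\ge0$ vanishes exactly on acyclic
supports. The penalty $\lambda$ starts small and grows, and each solution
initializes the next problem. NOTEARS and DAGMA are built on this scheme
\citep{zheng2018,bello2022}. When the noise variances are equal, the generating
DAG is the unique acyclic minimizer of the population score \citep{loh2014}.
We ask whether continuation finds it.

\citet{deng2023} proved that it does on two variables and left higher
dimensions open. \citet{wu2026} showed that exactness of $h$ alone does not
rank competing edge deletions. They computed selection times on an isolated
cycle and showed how a score margin changes them. Their results are local or
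confined to special supports, so they do not determine the limit of
Eq.~\eqref{eq:objective}.

A third variable introduces a new effect. When the penalty shrinks an edge
$1\to3$, the regression for node $3$ can use another child of node $1$ as a
proxy. A constraint built from $W\circ W$ charges the two routes separately,
which rewards spreading weight across them. The true edge then becomes cheaper
to give up than its reverse. A constraint that sums cycle products before
squaring charges for the total effect and offers no such reward.

We turn this observation into three results.
\begin{itemize}
\item For every positive walk constraint and every $d\ge3$, there are
equal-variance models whose true DAG cannot be approached along any continuous
path of stationary points that starts at a small penalty
(Theorem~\ref{thm:barrier}). The obstruction survives perturbation of the
covariance and a moderate $\ell_1$ term.
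\item Finite steps in $\lambda$ do not avoid the obstruction. On a three-node
fork, gradient flow reverses an edge under every schedule of bounded growth,
including arbitrarily slow and data-dependent ones (Theorem~\ref{thm:flow}).
\item There is a smooth, exact, data-independent constraint $h_\star$,
computable with one determinant and one matrix exponential, whose continuation
path is globally optimal at every $\lambda$ and converges to the true DAG
(Theorem~\ref{thm:path}). No sparsity, sign, faithfulness, or minimum-weight
assumption is needed.
\end{itemize}

Equal-variance DAGs can already be learned in polynomial time by discrete
ordering methods \citep{ghoshal2018,chen2019}. Our subject is the continuous
program itself. \citet{rey2026} obtain a benign population landscape when all
weights are nonnegative; we allow both signs. The signed log-determinant in
$h_\star$ is the likelihood term of GOLEM \citep{ng2020}, used here inside the
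constraint. Appendix~\ref{app:prior} compares these results in more detail.

\section{Setup and Scope}

All weight matrices have zero diagonal, $W_{ij}$ is the weight of $i\to j$, and
$B=I-W$. An \emph{equal-variance model} is
\begin{equation}
X=W_\star^\top X+N,\qquad \mathbb EN=0,\qquad
\operatorname{Cov}(N)=\sigma^2I,
\end{equation}
with $W_\star$ acyclic. Its covariance is
$\Sigma=\sigma^2B_\star^{-\top}B_\star^{-1}$, and $\det B_\star=1$. For any
positive definite $\Sigma$ put
$L_\Sigma(W)=\frac12\tr(B^\top\Sigma B)$.
Following \citet{wu2026}, call $h\ge0$ \emph{exact} if its zeros are precisely
the DAGs.

\begin{definition}[Positive walk constraint]
A positive walk constraint is
\begin{equation}
h(W)=\sum_{k\ge2}c_k\tr\big((W\circ W)^k\big),\qquad c_k\ge0,\quad c_2>0,
\end{equation}
where $\sum_kc_kt^k$ has radius of convergence $\varrho>0$. Its domain $\Omega$
consists of the $W$ for which $W\circ W$ has spectral radius below $\varrho$.
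\end{definition}

NOTEARS has $c_k=1/k!$ and DAGMA has $c_k=1/(ks^k)$. The trace polynomial of
\citet{yu2019} is another example. Three properties are common to the class.

\begin{lemma}[Ridge form and flow balance]
\label{lem:ridge}
For a positive walk constraint and $\lambda\ge0$, we have
$\lambda\,\partial h/\partial W_{ij}=m_{ij}W_{ij}$, where $m_{ij}$ is
continuous in $(W,\lambda)$ and:
\begin{enumerate}
\item[(i)] $m_{ij}\ge4c_2\lambda W_{ji}^2$;
\item[(ii)] on each compact subset of $\Omega$ there is a $K$ with
$m_{ij}\le K\lambda\min\{\sum_kW_{ki}^2,\sum_kW_{jk}^2\}$;
\item[(iii)] the numbers $f_{ij}=m_{ij}W_{ij}^2$ satisfy
$\sum_jf_{ij}=\sum_jf_{ji}$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=W\circ W$ and $T=\sum_{k\ge2}kc_kA^{k-2}$. Differentiation gives
$m_{ij}=2\lambda(TA)_{ji}=2\lambda(AT)_{ji}$. Entrywise $T\ge2c_2I$, and $T$ is
bounded on compact sets. This proves (i) and (ii). Both sums in (iii) equal
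$2\lambda(TA^2)_{ii}$.
\end{proof}

Our counterexamples are based on the \emph{fork}
\begin{equation}
X_1=N_1,\quad X_2=wX_1+N_2,\quad X_3=aX_1+N_3,\qquad
\Sigma_{w,a}=\begin{pmatrix}1&w&a\\w&1+w^2&aw\\a&aw&1+a^2\end{pmatrix},
\label{eq:fork}
\end{equation}
with $\sigma=1$. For $d>3$, extend $\Sigma_{w,a}$ by an identity block. The
marginal variance increases along both edges, so the fork is perfectly
varsortable in the sense of \citet{reisach2021}.

\section{The Proxy Barrier}

Fix a covariance $\Sigma$ and an $\ell_1$ weight $\gamma\ge0$. Let $\mathcal Z$
be the set of pairs $(W,\lambda)\in\Omega\times[0,\infty)$ for which $W$ is
stationary for $L_\Sigma+\gamma\norm{\cdot}_1+\lambda h$. By
Lemma~\ref{lem:ridge}, this means that for all $i\ne j$,
\begin{equation}
(\Sigma_{ii}+m_{ij})W_{ij}
=\Sigma_{ij}-\sum_{k\ne i,j}\Sigma_{ik}W_{kj}-\gamma s_{ij},
\qquad s_{ij}\in\partial|W_{ij}|.
\label{eq:stationary}
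\end{equation}
A stationary point for a scalarization $\Psi(h)$ with $\Psi'\ge0$ belongs to
$\mathcal Z$, with $\lambda=\Psi'(h)$. Thus $\mathcal Z$ covers quadratic
penalties and augmented Lagrangians as well. Write $E_{12}$ for the coordinate
matrix of the edge $1\to2$.

\begin{theorem}[Disconnection of the stationary set]
\label{thm:barrier}
Fix $d\ge3$ and a positive walk constraint. There are $\rho,c,a_0>0$ with the
following property. Let $0<a<a_0$, $0\le\gamma\le a/2$, and
$\norm{\Sigma-\Sigma_{1,a}}_{\max}\le a^{3/2}$. If a connected subset of
$\mathcal Z$ contains a pair with
\begin{equation}
\norm{W-E_{12}}_{\max}\le\rho,\qquad |W_{31}|\le a/8,
\label{eq:correct}
\end{equation}
then all of its pairs have $\lambda\ge c/a^2$.
\end{theorem}

Every matrix within $a/8$ of the true fork satisfies Eq.~\eqref{eq:correct}
when $a$ is small. A path from a smaller penalty cannot reach such a matrix,
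even if it turns back in $\lambda$ or passes through saddles.

\begin{proof}
Choose $\rho\le1/8$ so that $U=\{W:\norm{W-E_{12}}_{\max}\le\rho\}$ lies in
$\Omega$. Implied constants depend only on $d$ and $h$. Consider a stationary
pair with $W\in U$ and $\lambda>0$.

\emph{Size of the entries.}
Equation~\eqref{eq:stationary} shows that row $3$ of $W$ is $O(a)$ and that all
later rows are $O(a^{3/2})$. Multiplying the equations for column $j$ by
$W_{ij}$ and summing gives
\begin{equation}
\sum_if_{ij}=\sum_iW_{ij}\Sigma_{ij}
-\sum_{i,k}W_{ij}\Sigma_{ik}W_{kj}-\gamma\sum_i|W_{ij}|.
\label{eq:inflow}
\end{equation}
The left side is nonnegative and $\Sigma$ is uniformly positive definite.
Hence every column $j\ge3$ is $O(a)$. Lemma~\ref{lem:ridge}(i) gives
$m_{21}\ge c_2\lambda$, so $W_{21}=O(1/\lambda)$.
Equation~\eqref{eq:stationary} also gives $f_{ij}=O(|W_{ij}|)$. Balance at
node $1$ now yields $f_{12}=O(1/\lambda+a)$, and therefore
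$m_{12}=O(1/\lambda+a)$. The equation for $W_{12}$ completes the bound
\begin{equation}
\norm{W-E_{12}}_{\max}=O(1/\lambda+a).
\label{eq:isolated}
\end{equation}
Lemma~\ref{lem:ridge}(ii) gives
\begin{equation}
m_{31}=O(\lambda a^2),\qquad m_{23}=O(\lambda a^2).
\label{eq:msmall}
\end{equation}

\emph{The value $m_{31}=1$ is impossible.}
Suppose that $m_{31}=1$, and put $a'=a-\gamma\ge a/2$, $x=W_{13}$, and
$z=W_{23}$. By Eq.~\eqref{eq:msmall}, $1/\lambda=O(a^2)$, so $W_{21}=O(a^2)$.
The equation for $W_{31}$ gives $W_{31}=a'/2+O(a^{3/2})$, whence
\[
f_{31}=a'^2/4+O(a^{5/2}).
\]
On the other hand, Eq.~\eqref{eq:inflow} gives
\[
\sum_if_{i3}\le a'(x+z)-(x+z)^2-z^2+O(a^{5/2}).
\]
Balance at node $3$ implies $f_{31}\le\sum_if_{i3}$. Thus
\[
(x+z-a'/2)^2+z^2=O(a^{5/2}),
\]
so $z=o(a)$ and $x=a'/2+o(a)$. Now $1=m_{31}\ge4c_2\lambda x^2$ forces
$\lambda=O(a^{-2})$, and Eq.~\eqref{eq:msmall} gives $m_{23}=O(1)$. The
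equation for $W_{23}$ reads
\[
(\Sigma_{22}+m_{23})z\ge a-x-\gamma-O(a^{3/2})=a'/2-o(a).
\]
This contradicts $z=o(a)$.

\emph{Separation.}
Let $\mathcal T=\{(W,\lambda)\in\mathcal Z:W\in U,\ m_{31}\ge1\}$, which is
closed in $\mathcal Z$. On $\mathcal T$, Eq.~\eqref{eq:msmall} gives
$\lambda\ge c/a^2$, Eq.~\eqref{eq:isolated} puts $W$ in the interior of $U$,
and the previous step gives $m_{31}>1$. So $\mathcal T$ is also open in
$\mathcal Z$. Finally, a stationary pair satisfying Eq.~\eqref{eq:correct} has
\[
(\Sigma_{33}+m_{31})W_{31}\ge a(1-\rho)-\gamma-O(a^{3/2})\ge a/3.
\]
Then $\Sigma_{33}+m_{31}\ge8/3$, so the pair lies in $\mathcal T$. Any
connected set containing it lies in $\mathcal T$ too.
\end{proof}

\begin{corollary}[Every branching DAG has bad weights]
Fix a positive walk constraint, a number $\lambda_0$, and a DAG $G$ in which
some node has two children. There are $\delta>0$ and a nonempty open set of
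edge weights on $G$ such that, for $\sigma=1$, no continuous path of stationary
pairs of Eq.~\eqref{eq:objective} starting at $\lambda\le\lambda_0$ comes within
$\delta$ of $W_\star$.
\end{corollary}

\begin{proof}
Label the node $1$ and two of its children $2,3$. Take $a$ small enough that
$c/a^2>\lambda_0$. Choose weights close to $1$ on $1\to2$, close to $a$ on
$1\to3$, and close to zero elsewhere. The covariance is continuous in the
weights, so Theorem~\ref{thm:barrier} applies with $\delta=a/16$.
\end{proof}

\section{From Stationary Paths to Gradient Flow}

An algorithm that multiplies $\lambda$ by a fixed factor leaves $\mathcal Z$
between stages and might cross the barrier. We therefore study the flow
\begin{equation}
\dot W=-\nabla L_\Sigma(W)-\lambda(t)\nabla h(W),
\label{eq:flow}
\end{equation}
with gradients taken in the off-diagonal coordinates.

\begin{definition}[Admissible schedule]
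For $R\ge1$, a measurable unbounded function $\lambda:[0,\infty)\to(0,\infty)$
is \emph{$R$-admissible} if $\lambda(0)\le R$ and
$\lambda(s)\le R\lambda(t)$ whenever $s\le t+1$.
\end{definition}

This includes stagewise schedules that raise $\lambda$ by a factor of at most
$R$ and spend at least unit time on each stage. Stages may be arbitrarily long.
The schedule need not be monotone, and it may depend on the data and on the
trajectory.

\begin{theorem}[Schedule-uniform edge reversal]
\label{thm:flow}
For every positive walk constraint and every $R\ge1$ there is a $w_0>0$,
independent of $d$, with the following property. Suppose that $\sigma=1$ and
that one connected component of $W_\star$ is the fork~\eqref{eq:fork}, with
$0<w\le w_0$ and $0<a\le w^2$. Let $W(t)$, $t\ge0$, solve Eq.~\eqref{eq:flow}
for any $R$-admissible schedule, starting from zero or from the unconstrained
minimizer of $L_\Sigma$. Then for some $j\in\{2,3\}$,
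\begin{equation}
\lim_{t\to\infty}W_{1j}(t)=0,\qquad \liminf_{t\to\infty}W_{j1}(t)>0.
\end{equation}
\end{theorem}

Appendix~\ref{app:flow} gives the proof. The stronger pair is resolved first.
If it is resolved correctly, node $2$ becomes a proxy for node $1$. The proxy
biases the weaker pair toward the wrong direction by a relative amount of order
$w^2$, while the variance signal favoring the truth has order $a^2$. The
penalty amplifies this bias, and flow balance makes the outcome permanent.

\begin{corollary}[Failure on sparse random DAGs]
Fix $c>0$, $R$, and a positive walk constraint. Include each edge $i\to j$,
$i<j$, independently with probability $c/d$. Draw independent weights from a
fixed density that is positive near zero, and let $\sigma=1$. With probability
tending to one, every flow as in Theorem~\ref{thm:flow} reverses $\Omega(d)$
edges.
\end{corollary}

\begin{proof}
A given triple is a component satisfying the hypothesis of
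Theorem~\ref{thm:flow} with probability $\Theta(d^{-2})$. These events are
mutually exclusive for distinct overlapping triples, and they have covariance
$O(d^{-5})$ for disjoint triples. Their count has mean $\Theta(d)$ and variance
$O(d)$. Apply Chebyshev's inequality.
\end{proof}

\section{A Sign-Aware Exact Constraint}

On the open set $\Omega_\star=\{W:\det(I-W)>0\}$, which contains every DAG,
define
\begin{equation}
D(W)=-\log\det(I-W),\qquad h_0(W)=\tr\exp\big((W\circ W)/d\big)-d.
\end{equation}
Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise. Our constraint
is
\begin{equation}
h_\star(W)=D(W)^2+\theta\big(h_0(W)-D(W)^2\big).
\label{eq:hstar}
\end{equation}
It is nonnegative, $C^\infty$, and invariant under relabeling. It vanishes if
and only if $D=0$ and $h_0=0$. Since $h_0$ is exact and every DAG has $D=0$,
the function $h_\star$ is exact.

On three nodes, the terms of $1-\det(I-W)$ that contain $W_{31}$ sum to
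$W_{31}(W_{13}+W_{12}W_{23})$. The direct edge and the proxy enter only through
their total effect. The next theorem shows that this change repairs
continuation on every graph. We state it for a perturbed covariance; the
population case is $\eta=0$.

\begin{theorem}[Globally optimal continuation]
\label{thm:path}
Let $\Sigma$ be the covariance of any equal-variance model on $d$ nodes, and
suppose that
\begin{equation}
(1-\eta)\Sigma\preceq\hS\preceq(1+\eta)\Sigma,\qquad 0\le\eta\le1/6.
\label{eq:perturb}
\end{equation}
Put $J_\lambda=L_{\hS}+\lambda h_\star$ and
$\mathcal I=\{\lambda\ge0:3d\eta\lambda\le\sigma^2\}$.
\begin{enumerate}
\item[(a)] For every $\lambda\in\mathcal I$, the function $J_\lambda$ has a
unique global minimizer $W(\lambda)$ on $\Omega_\star$, and its Hessian there
is positive definite.
\item[(b)] The curve $\lambda\mapsto W(\lambda)$ is real analytic on
$\mathcal I$, and $W(0)$ is the unconstrained least-squares solution.
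\item[(c)] If $\lambda\in\mathcal I$ and $\lambda\ge128d^2\sigma^2$, then
\begin{equation}
\norm{W(\lambda)-W_\star}_F
\le6d\,\norm{I-W_\star}_2\,(\sigma^2/\lambda)^{1/4}.
\label{eq:rate}
\end{equation}
\end{enumerate}
In particular, for $\hS=\Sigma$ the curve is defined on $[0,\infty)$ and
converges to $W_\star$.
\end{theorem}

The proof carries a certificate of global optimality along the curve. A point
$W\in\Omega_\star$ is stationary for $L_{\hS}+\mu D$ exactly when
$\hS B-\mu B^{-\top}$ is a diagonal matrix $\Lambda$. Multiplying by $B^\top$
and transposing, we can write this condition as
\begin{equation}
S:=B^\top\hS B-\mu I=\Lambda B.
\label{eq:S}
\end{equation}
Call $W$ \emph{certified at $\lambda\ge0$} if Eq.~\eqref{eq:S} holds with
$\mu=2\lambda D(W)$ and $S\succ0$.

\begin{lemma}[Correlation form]
\label{lem:correlation}
If $W$ is certified, then $B$ is diagonally similar to a positive definite
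matrix with unit diagonal. Moreover, $D(W)\ge0$ and $h_\star(W)=D(W)^2$.
\end{lemma}

\begin{proof}
Since $B$ has unit diagonal, $\Lambda$ is the diagonal of $S$ and is positive.
The matrix $C=\Lambda^{-1/2}S\Lambda^{-1/2}$ is positive definite with unit
diagonal, and $B=\Lambda^{-1/2}C\Lambda^{1/2}$. The Hadamard--Fischer
inequalities \citep[Section~7.8]{horn2013} give
\begin{equation}
\det C\le\det C_{YY}\le1\qquad\text{for every index set }Y.
\label{eq:fischer}
\end{equation}
Hence $D\ge0$. Put $\delta=1-\det C\le\min\{1,D\}$. Taking $Y=\{i,j\}$ gives
$C_{ij}^2\le\delta$ for $i\ne j$. Diagonal similarity preserves products along
closed walks, so $\tr\big(((W\circ W)/d)^k\big)\le\delta^k$. Therefore
$h_0\le\sum_{k\ge2}\delta^k/k!\le D^2$, and the second term of
Eq.~\eqref{eq:hstar} vanishes.
\end{proof}

\begin{lemma}[Global certificate]
\label{lem:certificate}
Let $W$ be certified at $\lambda$. For every $W'\in\Omega_\star$, with
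$M=B^{-1}B'$,
\begin{equation}
J_\lambda(W')-J_\lambda(W)\ge\tfrac12\tr\big((M-I)^\top S(M-I)\big).
\label{eq:growth}
\end{equation}
The same bound holds for $L_{\hS}+\lambda D^2$. Thus $W$ is the unique global
minimizer of both functions, and both have positive definite Hessian at $W$.
\end{lemma}

\begin{proof}
The matrices $B$ and $B'$ have the same diagonal, so
$\tr(S(M-I))=\tr(\Lambda(B'-B))=0$. Using $B^\top\hS B=\mu I+S$, we obtain
\[
(L_{\hS}+\mu D)(W')-(L_{\hS}+\mu D)(W)
=\tfrac12\tr\big((M-I)^\top S(M-I)\big)
+\mu\Big(\tfrac12\norm M_F^2-\tfrac d2-\log\det M\Big).
\]
The last bracket is the sum of $(s^2-1)/2-\log s\ge0$ over the singular values
$s$ of $M$, and $\mu\ge0$ by Lemma~\ref{lem:correlation}. Convexity of the
square gives $\lambda D(W')^2-\lambda D(W)^2\ge\mu(D(W')-D(W))$. This proves
the bound for $L_{\hS}+\lambda D^2$. Finally, $h_\star\ge D^2$, with equality
at $W$.
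\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(a) and (b)]
We show that the set of $\lambda\in\mathcal I$ with a certified point is
nonempty, open, and closed in the interval $\mathcal I$.

At $\lambda=0$, least squares gives $B=\hS^{-1}\Lambda$ with
$\Lambda_{jj}=1/(\hS^{-1})_{jj}$. Then $\det B>0$ and $S=B^\top\hS B\succ0$.

For openness, apply the analytic implicit function theorem to the gradient of
$L_{\hS}+\lambda D^2$. By Lemma~\ref{lem:certificate}, a certified point
extends to an analytic branch of stationary points, and $S\succ0$ persists
nearby.

For closedness, let $W_n$ be certified at $\lambda_n\to\lambda\in\mathcal I$,
where $\lambda>0$. Comparison with the zero matrix gives
$L_{\hS}(W_n)+\lambda_nD(W_n)^2\le\frac12\tr\hS$. A subsequence therefore
converges to some $W\in\Omega_\star$ that satisfies Eq.~\eqref{eq:S} with
$\mu=2\lambda D(W)\ge0$ and $S\succeq0$. We first show that
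\begin{equation}
\mu<(1-\eta)\sigma^2.
\label{eq:mu}
\end{equation}
Since $B^\top\hS B\succeq\mu I$, taking determinants gives
$\mu^d\le e^{-2D}\big((1+\eta)\sigma^2\big)^d$. Equivalently,
$\mu e^{\mu/(\lambda d)}\le(1+\eta)\sigma^2$. For $\eta=0$ this implies
Eq.~\eqref{eq:mu}. For $\eta>0$, failure of Eq.~\eqref{eq:mu} would give
\[
3\eta(1-\eta)\le\frac{\mu}{\lambda d}\le\log\frac{1+\eta}{1-\eta}
\le\frac{2\eta}{1-\eta},
\]
which is false when $\eta\le1/6$.

Suppose now that $S=\Lambda B$ is singular. Then
$Z=\{j:\Lambda_{jj}=0\}$ is nonempty. The rows of $S$ indexed by $Z$ vanish,
and by symmetry so do the columns. Hence $B_{ij}=0$ for $i\notin Z$ and
$j\in Z$, and Eq.~\eqref{eq:S} reduces on $Z$ to
$B_{ZZ}^\top\hS_{ZZ}B_{ZZ}=\mu I$. It follows that $\mu>0$ and
$B_{ZZ}B_{ZZ}^\top=\mu(\hS_{ZZ})^{-1}$. Since $B_{jj}=1$,
\[
\mu\ge\frac1{[(\hS_{ZZ})^{-1}]_{jj}}
=\min\{b^\top\hS b:\ b_j=1,\ b\text{ supported on }Z\}
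\qquad(j\in Z).
\]
Take $j$ to be the last node of $Z$ in a topological order of $W_\star$. Its
noise $N_j$ is uncorrelated with $X_j-N_j$ and with the other variables in $Z$.
Thus $b^\top\Sigma b\ge\sigma^2$ for each such $b$, and
$\mu\ge(1-\eta)\sigma^2$. This contradicts Eq.~\eqref{eq:mu}, so $S\succ0$.

Every $\lambda\in\mathcal I$ therefore has a certified point.
Lemma~\ref{lem:certificate} gives (a), and uniqueness joins the local analytic
branches into the curve in (b).
\end{proof}

The curve solves the initial-value problem
$dW/d\lambda=-(\nabla^2J_\lambda)^{-1}\nabla h_\star$, which involves neither
$\sigma$ nor a tuning parameter. Gradient flow can also follow it.

\begin{corollary}[Gradient homotopy]
\label{cor:homotopy}
For every $\bar\lambda\in\mathcal I$ there is a $\delta>0$ with the following
property. If $0=\lambda_0<\dots<\lambda_n=\bar\lambda$ have gaps at most
$\delta$, then for each $s<n$ the gradient flow of $J_{\lambda_{s+1}}$ started
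at $W(\lambda_s)$ converges to $W(\lambda_{s+1})$.
\end{corollary}

\begin{proof}
By compactness there is an $r>0$ such that $J_\lambda$ is strongly convex on
the ball of radius $r$ about $W(\lambda)$, for all $\lambda\le\bar\lambda$.
Inside that ball the flow contracts exponentially to the center. Choose
$\delta$ by uniform continuity of the curve.
\end{proof}

\section{Convergence and Finite-Sample Recovery}

It remains to identify the limit. A nearly optimal score forces the residuals
to be nearly uncorrelated with equal variances, which determines $B$
approximately up to a rotation. The correlation form controls that rotation.

\begin{lemma}[Rigidity]
\label{lem:rigidity}
Let $B$ be diagonally similar to a positive definite matrix with unit diagonal,
and put $M=B_\star^{-1}B$. If $\norm{M^\top M-I}_2\le\varepsilon\le1/(4d)$,
then $\norm{M-I}_F\le3d\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
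Order the nodes so that $B_\star$ is upper triangular, and let
$Y=\{j,\dots,d\}$. Then $B_{YY}=(B_\star)_{YY}M_{YY}$, so
Eq.~\eqref{eq:fischer} gives
\[
\det M_{YY}=\det B_{YY}\ge\det B=\det M\ge(1-\varepsilon)^{d/2}.
\]
Put $P=M/\sqrt{1+\varepsilon}$ and $\tau=d\varepsilon\le1/4$. The matrix $P$ is
a contraction, and each of its trailing principal minors is at least
$(1-\varepsilon)^d\ge1-\tau$. The singular values of $P_{YY}$ thus lie in
$[1-\tau,1]$, and
\[
\norm{(P_{YY})^{-1}-(P_{YY})^\top}_2\le(1-\tau)^{-1}-(1-\tau)\le3\tau.
\]
By Cramer's rule, the $(j,j)$ entry of $(P_{YY})^{-1}$ is a ratio of two
consecutive trailing minors, so it is at least $1-\tau$. Hence
$M_{jj}\ge P_{jj}\ge1-4\tau\ge0$ for every $j$. Finally,
\[
\norm{M-I}_F^2\le d(1+\varepsilon)-2d(1-4\tau)+d\le9d^2\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(c)]
Let $W=W(\lambda)$ and $M=B_\star^{-1}B$, so that
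$M^\top M=B^\top\Sigma B/\sigma^2$. Global optimality gives
$L_{\hS}(W)\le L_{\hS}(W_\star)$. By Eq.~\eqref{eq:perturb},
\[
\tr(M^\top M)\le d\,\frac{1+\eta}{1-\eta}\le d+3d\eta\le d+\sigma^2/\lambda.
\]
Equation~\eqref{eq:mu} holds at $W$, so
$-\log\det(M^\top M)=2D(W)=\mu/\lambda\le\sigma^2/\lambda$. The eigenvalues
$\nu_i$ of $M^\top M$ therefore satisfy
\[
\sum_i(\nu_i-1-\log\nu_i)\le2\sigma^2/\lambda\le1/64.
\]
This forces $\nu_i\le2$, and $\nu-1-\log\nu\ge(\nu-1)^2/4$ on $(0,2]$.
Lemma~\ref{lem:rigidity} applies with
$\varepsilon=(8\sigma^2/\lambda)^{1/2}\le1/(4d)$. Since
$W_\star-W=B_\star(M-I)$ and $3\cdot8^{1/4}<6$, Eq.~\eqref{eq:rate} follows.
\end{proof}

\begin{corollary}[Exact support from samples]
Suppose the noise is Gaussian, $W_\star\ne0$, and every edge has magnitude at
least $\beta>0$. Put $\ell=(13d\norm{I-W_\star}_2/\beta)^4$. Let $\hS$ be the
empirical second-moment matrix of
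\begin{equation}
n\ge81d^2\ell^2\big(\sqrt d+\sqrt{2\log(2/\alpha)}\big)^2
\end{equation}
independent observations. With probability at least $1-\alpha$, the globally
optimal curve exists up to $\lambda=\sigma^2\ell$, and thresholding its
endpoint at $\beta/2$ returns the true DAG.
\end{corollary}

\begin{proof}
The singular values of an $n\times d$ standard Gaussian matrix lie in
$\sqrt n\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$
\citep[Theorem~II.13]{davidson2001}. Taking $t=\sqrt{2\log(2/\alpha)}$ gives
Eq.~\eqref{eq:perturb} with $\eta=1/(3d\ell)$. Since
$\beta\le\norm{I-W_\star}_2$, we have $\ell\ge128d^2$.
Equation~\eqref{eq:rate} bounds every entrywise error by $6\beta/13<\beta/2$.
\end{proof}

Condition~\eqref{eq:perturb} also covers misspecification. It holds for the
population covariance of a model whose noise covariance lies between
$(1-\eta)\sigma^2I$ and $(1+\eta)\sigma^2I$.

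\section{Implications}

The two-variable guarantee for NOTEARS does not extend to three variables. On
the fork the model is identifiable, the population score has the correct
optimum, and the marginal variances follow the causal order. Continuation with
a walk constraint still misses the true DAG. With $h_\star$, the same score
leads to the truth on every graph. The behavior of a constraint away from its
zero set is therefore part of the selection rule.

The results have limits. The counterexamples use a weak edge, and
Theorem~\ref{thm:flow} treats gradient flow without an $\ell_1$ term; we do not
analyze Adam or L-BFGS. Corollary~\ref{cor:homotopy} gives no bound on the
number of stages, and $J_\lambda$ may have other local minima away from the
curve. The exponents in the error and sample bounds are not optimized. Equal
noise variances, at least approximately, remain essential to
Theorem~\ref{thm:path}.

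\appendix

\paragraph{Appendix guide.}
Appendix~\ref{app:flow} proves the edge-reversal theorem.
Appendix~\ref{app:prior} records the closest earlier results and the ideas
taken from them.

\section{Proof of Theorem~\ref{thm:flow}}
\label{app:flow}

Constants depend only on $h$ and $R$. We will fix a small constant
$\varepsilon\le1/8$ and then take $w_0$ sufficiently small.

\subsection{Rescaled equations}

The covariance and both initial points are block diagonal across the components
of $W_\star$. The flow preserves this structure, so the fork block evolves on
its own. Write
\[
W_{12}=wu,\quad W_{21}=wv,\quad W_{13}=ax,\quad W_{31}=ay,\quad
W_{23}=awz,\quad W_{32}=awr.
\]
Equation~\eqref{eq:flow} becomes
\begin{equation}
\begin{aligned}
\dot u&=1-u-a^2r-m_{12}u, & \dot v&=1-(1+w^2)v-a^2y-m_{21}v,\\
\dot x&=1-x-w^2z-m_{13}x, & \dot y&=1-(1+a^2)y-w^2v-m_{31}y,\\
\dot z&=1-x-(1+w^2)z-m_{23}z, & \dot r&=1-u-(1+a^2)r-m_{32}r.
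\end{aligned}
\label{eq:scaled}
\end{equation}
The initial point is either zero, or $u=x=1$, $z=r=0$,
$v=y=(1+w^2+a^2)^{-1}$. Since $m_{ij}\ge0$, the box
$u,v,x,y\in[0,2]$, $z,r\in[-1,1]$ is forward invariant for $w\le1/2$. The
equation for $x$ then gives $x\le1+w^2$, and the equation for $z$ gives
$z\ge-w^2$.

For the $3\times3$ block $A=W\circ W$, Cayley--Hamilton gives $A^3=e_2A+e_3I$.
Here $e_2,e_3\ge0$ are the sums of the two-cycle and three-cycle products of
$A$, and both tend to zero with $w$. Reducing all higher powers by this identity
gives $\sum_kkc_kA^{k-1}=\alpha_0I+\alpha_1A+\alpha_2A^2$, with
$2c_2\le\alpha_1\le3c_2$ and $0\le\alpha_2=O(1)$ for small $w$. Hence, for
$\{i,j,k\}=\{1,2,3\}$,
\[
m_{ij}=p\,(W_{ji}^2+\kappa W_{jk}^2W_{ki}^2),\qquad
p=2\lambda\alpha_1,\qquad 0\le\kappa=O(1).
\]
After enlarging $R$, the function $p(t)$ is $R$-admissible. With
$\Gamma=pa^2$, we have
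\begin{equation}
m_{13}=\Gamma(y^2+O(w^4)),\qquad m_{31}=\Gamma(x^2+O(w^4)),\qquad
m_{23}=O(\Gamma w^2),
\label{eq:mscaled}
\end{equation}
where all error terms are nonnegative.

Define
\[
T_0=\inf\{t:pw^2\ge1/w\},\qquad T_1=\inf\{t:\Gamma\ge1/8\},\qquad
T_2=\inf\{t:\Gamma\ge1/w\}.
\]
If $T=\inf\{t:p\ge q\}$ and $p(0)<q$, admissibility gives
\begin{equation}
p\ge q/R\ \text{ on }[T,\infty),\qquad
p\le R^{n+1}q\ \text{ on }[0,T+n]\quad(n=0,1,2,\dots).
\label{eq:growthfacts}
\end{equation}
In particular, $p\to\infty$. Since $a\le w^2$, both $T_1-T_0$ and $T_2-T_1$
tend to infinity as $w\to0$, uniformly over the schedule.

\subsection{Reversal is permanent}

Let $(\xi,\zeta,T)$ stand for either $(u,v,T_0)$ or $(x,y,T_2)$. Thus $\xi$ is
a true edge and $\zeta$ is its reverse.

\begin{lemma}
\label{lem:trap}
For $t\ge T+1$ we have $\xi\zeta=O(\sqrt w)$, and $\xi\zeta\to0$ as
$t\to\infty$. If $\zeta\ge\varepsilon$ at some time $t\ge T+1$, then
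$\zeta\ge\varepsilon/2$ at all later times and $\xi\to0$.
\end{lemma}

\begin{proof}
Let $G=pw^2$ for the first pair and $G=\Gamma$ for the second. By
Eq.~\eqref{eq:scaled}, the product $\pi=\xi\zeta$ satisfies
$\dot\pi\le5-2G\pi^2$. If $G\ge G_0$ on $[t-1,t]$, comparison with the
supersolution $\sqrt{5/(2G_0)}+1/(2G_0s)$, $0<s\le1$, gives
$\pi(t)\le\sqrt{5/(2G_0)}+1/(2G_0)$. Equation~\eqref{eq:growthfacts} now proves
the first two claims.

Define $Q=v^2-u^2+a^2(z^2-r^2)$ for the first pair and
$Q=y^2-x^2+w^2(r^2-z^2)$ for the second. Up to a constant factor, $Q$ is the
squared outgoing weight minus the squared incoming weight at node $2$ or $3$.
Lemma~\ref{lem:ridge}(iii) cancels every penalty term in its derivative. Hence,
for all values of $\lambda$,
\[
Q=\zeta^2-\xi^2+O(w^2),\qquad
\tfrac12\dot Q=\zeta(1-\zeta)-\xi(1-\xi)+O(w^2).
\]
If $\zeta\ge\varepsilon$, the product bound gives $Q>\varepsilon^2/2$ for small
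$w$. Near the level $Q=\varepsilon^2/2$, the same bound makes $\xi$ small and
$\zeta$ close to $\varepsilon/\sqrt2$, so $\dot Q>0$. Thus $Q$ never falls
below that level. This gives $\zeta\ge\varepsilon/2$, and then $\xi\to0$.
\end{proof}

If $v\ge\varepsilon$ at some time $t\ge T_0+1$, the theorem holds with $j=2$.
From now on assume that $v<\varepsilon$ on $[T_0+1,\infty)$.

\subsection{The proxy selects the reverse edge}

Let $g=y-x$. On $[0,T_2+2]$ we have $\Gamma=O(1/w)$.
Equations~\eqref{eq:scaled} and \eqref{eq:mscaled} therefore give
\begin{equation}
\dot g=(\Gamma xy-1)g+\varphi,\qquad \varphi=w^2(z-v)+O(w^3)
\label{eq:gap}
\end{equation}
on that interval. Thus $\varphi\ge-3w^2$ throughout, and
$\varphi\ge-2\varepsilon w^2$ after $T_0+1$. Before $T_1$ the coefficient
$\Gamma xy-1$ is at most $-1/2$. Since $g(0)\ge-2w^2$, variation of constants
gives
\begin{equation}
g(T_1)\ge-6w^2e^{-(T_1-T_0-1)/2}-4\varepsilon w^2\ge-5\varepsilon w^2.
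\label{eq:entrance}
\end{equation}

Put $b=1/(1024R)$ and $n=\lceil\log(2/b)\rceil+4$. We claim that for
$T_1+n\le t\le T_2+2$,
\begin{equation}
g\ge-1/4\ \text{ on }[T_1,t]\quad\Longrightarrow\quad z(t)\ge b.
\label{eq:proxyactive}
\end{equation}
Indeed, whenever $x\ge1/2$ we then have $y\ge1/4$, and so
$m_{13}x\ge\Gamma/32\ge4b$. For $w^2\le b$ this gives $\dot x\le1-3b-x$. Hence
$x\le1-2b$ from time $T_1+n-4$ until time $t$. For small $w$ we also have
$w^2+m_{23}\le1/2$, so $\dot z\ge b/2$ in that period whenever $z\le b$.
Starting from $z\ge-b$, the variable $z$ reaches $b$ within four time units and
stays at or above it. This proves Eq.~\eqref{eq:proxyactive}.

On $[T_1,T_1+n+1]$, Eq.~\eqref{eq:growthfacts} bounds $\Gamma$ by a constant.
Equations~\eqref{eq:gap} and \eqref{eq:entrance} give $g\ge-C_1\varepsilon w^2$
there, with $C_1$ independent of $\varepsilon$. In particular,
Eq.~\eqref{eq:proxyactive} applies. For $\varepsilon\le b/4$, it gives
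$\varphi\ge bw^2/2$ on the last unit of this interval. Since
$\Gamma xy-1\ge-1$,
\[
g(T_1+n+1)\ge\frac{bw^2}{2e}-C_2\varepsilon w^2,
\]
with $C_2$ also independent of $\varepsilon$. Fix $\varepsilon\le b/4$ so that
the right side exceeds $bw^2/8$. As long as $g$ stays positive,
Eq.~\eqref{eq:proxyactive} continues to give $\dot g\ge-g+bw^2/2$. Therefore
\begin{equation}
g\ge bw^2/8\qquad\text{on }[T_1+n+1,\,T_2+2].
\label{eq:lead}
\end{equation}

\subsection{Amplification}

Suppose that $y<\varepsilon$ throughout $[T_2+1,T_2+2]$. By
Eq.~\eqref{eq:lead}, $x<y$ there. Let $V=y^2-x^2=g(x+y)$, so that
$b^2w^4/64\le g^2\le V\le\varepsilon^2$. The leading penalty terms cancel in
$\dot V$. Using $z\ge0$, $v<\varepsilon$, and Eq.~\eqref{eq:lead}, we get
\[
\dot V=2g(1-x-y)+2w^2(xz-yv)+O(w^3)
\ge\tfrac32g-2\varepsilon^2w^2-O(w^3)\ge g.
\]
Lemma~\ref{lem:trap} gives $x+y=\sqrt{g^2+4xy}\le\sqrt V+C_3w^{1/4}$. Hence
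\[
\frac{d}{dt}\Big(2\sqrt V+C_3w^{1/4}\log V\Big)
=\frac{\sqrt V+C_3w^{1/4}}{V}\,\dot V\ge1.
\]
Over the allowed range of $V$, however, the expression in parentheses varies by
at most $2\varepsilon+O(w^{1/4}\log(1/w))<1$. This is a contradiction. Thus
$y\ge\varepsilon$ at some time $t\ge T_2+1$, and Lemma~\ref{lem:trap} proves the
theorem with $j=3$. \qed

\section{Relation to Prior Work}
\label{app:prior}

\begin{center}
\small
\begin{tabular}{p{0.2\textwidth}p{0.33\textwidth}p{0.37\textwidth}}
\toprule
Work & Earlier result or idea & Present result \\
\midrule
\citet{deng2023}
& Least-squares homotopy is globally optimal on two variables.
& This fails for every $d\ge3$ with walk constraints and holds for every $d$
with $h_\star$. \\
\addlinespace
\citet{wu2026,wei2020}
& Local degeneracy of smooth constraints; selection times on an isolated cycle.
& We determine the graph selected by the joint objective and show that it
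depends on the constraint. \\
\addlinespace
\citet{du2018,wu2026}
& Conserved differences of squared weights under gradient flow.
& Lemma~\ref{lem:ridge}(iii) is the nodewise form of this invariant. We use it
for the barrier and for Lemma~\ref{lem:trap}. \\
\addlinespace
\citet{reisach2021,ng2024}
& Dependence of continuous methods on data scale, noise variances, and
nonconvexity.
& Failure is proved for an equal-variance, varsortable model, uniformly over
admissible schedules. \\
\addlinespace
\citet{ng2020}
& The signed log-determinant as a likelihood term, with a soft DAG penalty.
& Its square is completed to an exact constraint, and the entire continuation
path is certified. \\
\addlinespace
\citet{rey2026}
& A constraint without the Hadamard square and a benign landscape for
nonnegative weights.
& Weights may have either sign. The guarantee concerns the path and does not
cover all stationary points. \\
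\addlinespace
\citet{peters2014,loh2014,ghoshal2018,chen2019}
& Equal-variance identifiability and ordering by conditional variances.
& The conditional-variance bound for a last node is what keeps the certificate
positive definite. \\
\bottomrule
\end{tabular}
\end{center}

\end{document}
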